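# Convex Estimation of Individualized Decision Rules under an Optimized Covariate-Dependent Equivalent: How Many Score Functions Are Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the expected-outcome criterion, an optimal individualized decision rule (IDR) among $K$ treatments can be learned by minimizing a convex loss in $K-1$ score functions of the covariates. Qi, Cui, Liu and Pang introduced a risk-averse criterion, the optimized covariate-dependent equivalent (IDR-CDE), and optimized it by nonconvex programming. We ask whether a convex loss exists for their criterion, and how many scores it needs. For a decomposable allocation space the answer takes exactly three values. It is $K-1$ for exponential utility, $2K-2$ for quadratic and linear-plus-exponential utility, and $2K-1$ for every other finite risk-averse utility, including that of the conditional value-at-risk (CVaR). For a finite-dimensional allocation space, such as the constant or affine functions, no finite number of scores suffices unless the utility is an exponential polynomial on the relevant range. For constant allocations the number is exactly $(K-1)r$, where $r$ is the dimension spanned by the translates of the utility, modulo constants. The lower bounds require no smoothness of the loss or the utility.

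**Key words.** Precision medicine, individualized decision making, optimized certainty equivalent, conditional value-at-risk, convex surrogate, Fisher consistency

**AMS subject classifications.** 62C05, 62P10, 90C25

## 1. Introduction

Many methods for choosing a patient's treatment fit a few functions of the covariates by convex optimization and read the treatment off the fitted values. Criteria that protect patients against poor outcomes have mostly been handled differently, by nonconvex programming or by estimating whole conditional distributions. This paper determines when the first approach remains available for such criteria, and at what cost.

### 1.1. Estimating optimal IDRs: the convex surrogate approach

A patient has covariates $X$ in an infinite Borel set $\mathcal X\subseteq\mathbb R^p$, receives a treatment $A\in\mathcal A=\{1,\dots,K\}$ with $K\ge2$, and has an outcome $\mathcal Z$, scaled to lie in $[0,1]$. The propensities $\pi(a|x)$ are known and bounded away from zero. A *model* consists of the law $\mathbb P_X$ of $X$ and the conditional laws $P_{x,a}$ of $\mathcal Z$. An IDR is a Borel map $d:\mathcal X\to\mathcal A$.

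For the expected outcome, one score function suffices when $K=2$ [15], and $K-1$ suffice in general [10]. Ramaswamy and Agarwal [12] studied the least dimension of a consistent convex loss for finite loss matrices. Finocchiaro, Frongillo and Waggoner [5] extended their lower bound to general statistical functionals. They showed that estimating a CVaR needs at least two dimensions and conjectured that it needs at least three. Laha et al. [8] ruled out classes of convex surrogates, with a prescribed number of scores, for two-stage expected-outcome problems.

### 1.2. The optimized covariate-dependent equivalent

Let $u:\mathbb R\to\mathbb R$ be concave and nondecreasing, with $u(0)=0$ and $u(t)\le t$. Write $\langle P,g\rangle=\int g\,dP$ and
$$\ell(t)\triangleq t-u(t),\qquad U_\eta(z)\triangleq\eta+u(z-\eta)=z-\ell(z-\eta).$$
The optimized certainty equivalent (OCE) [2] of a law $P$ on $[0,1]$ is $\mathcal O_u(P)=\max_\eta\langle P,U_\eta\rangle$. The maximum is attained in $[0,1]$. Given a linear space $\mathcal F$ of bounded Borel functions containing the constants, Qi, Cui, Liu and Pang [9] define the IDR-CDE
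$$\mathcal O^d_{(u,\mathcal F)}\triangleq\sup_{\alpha\in\mathcal F}\ \mathbb E\,\langle P_{X,d(X)},U_{\alpha(X)}\rangle .$$
For the constants $\mathcal F_c$, this is the OCE of the population outcome under $d$. For the space $\mathcal F_b$ of all bounded Borel functions, as for any decomposable space, it equals $\mathbb E\,\mathcal O_u(P_{X,d(X)})$ [9, Section 2.3]. The computations in [9] use affine allocations $\alpha$ and a difference-of-convex algorithm.

For the population CVaR, Qi, Pang and Liu [11] give a Fisher consistent nonconvex loss with one score and one scalar parameter. For the decomposable criterion, the losses of [6, 7], applied to each treatment separately, use $2K$ scores and are in general nonconvex. Fang, Chen and Liu [4] estimate the entire conditional laws. To our knowledge, the number of scores that a convex loss needs has not been studied for either criterion.

### 1.3. Contributions and organization

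We find the following minimum numbers of scores.

| Utility | Decomposable allocations | Constant allocations |
|---|---|---|
| exponential | $K-1$ | $K-1$ |
| quadratic, linear plus exponential | $2K-2$ | $2K-2$ |
| other exponential polynomial, of rank $r$ | $2K-1$ | $(K-1)r$ |
| all others, including CVaR | $2K-1$ | $\infty$ |

The value $\infty$ holds for every finite-dimensional $\mathcal F$. Thus the criterion computed in [9] has no consistent convex surrogate, whereas the decomposable criterion that it approximates has one.

Section 2 states the theorems and constructs the surrogates. Section 3 develops the tools for the lower bounds, starting from the subgradient argument of [12, 5]. Section 4 treats the decomposable case, where that argument alone gives $2K-2$. The last score is accounted for by a differential equation for $u$. Section 5 treats finite-dimensional spaces.

## 2. Convex Surrogates for the IDR-CDE

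If $\ell$ vanishes on an interval of length one, then $U_\eta(z)=z$ on $[0,1]$ for some $\eta$, and the IDR-CDE is the expected outcome. We exclude this case and assume throughout that
$$\{t:\ell(t)=0\}=[t_0,t_1]\quad\text{with}\quad t_1-t_0<1. \tag{2.1}$$

### 2.1. Definition and main results

The *regret* of $d$ is $\sup_{d'}\mathcal O^{d'}_{(u,\mathcal F)}-\mathcal O^d_{(u,\mathcal F)}$.

**Definition 2.1.** A *convex surrogate with $k$ scores* consists of:

- nonempty convex sets $C\subseteq\mathbb R^k$ and $\Omega\subseteq\mathbb R^m$, for some finite $m\ge0$;
- real Borel functions $L_a(v,\omega;x,z)$, $a\in\mathcal A$, that are convex in $(v,\omega)\in C\times\Omega$ and bounded in $z$ when the other arguments are fixed;
- a *link*, which is any map assigning an IDR to each triple $(f,\omega,\mathbb P_X)$ with $f:\mathcal X\to C$ Borel and $\omega\in\Omega$.

Its risk, for those $(f,\omega)$ for which the expectation exists, is
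$$\mathcal R(f,\omega)\triangleq\mathbb E\left[\frac{L_A(f(X),\omega;X,\mathcal Z)}{\pi(A|X)}\right]=\mathbb E\sum_a\langle P_{X,a},L_a(f(X),\omega;X,\cdot)\rangle .$$
The surrogate is *consistent* if, in every model, the infimum $\mathcal R^*$ of the risk is finite and

(i) every minimizer is linked to an IDR with zero regret;

(ii) if there is no minimizer, the regret tends to zero along every minimizing sequence.

Let $\kappa(u,\mathcal F)$ be the least $k$ for which a consistent convex surrogate exists, or $\infty$ if there is none. □

The vector $\omega$ holds population-level parameters and is not counted. Both Fisher consistency with attained minima and risk consistency (calibration) imply (i) and (ii), so our lower bounds apply to either notion.

We call $u$ *linex*, after the loss of [14], if for some $\rho>0$ and $c\in\mathbb R$,
$$u(t)=t-\rho\,\frac{e^{ct}-1-ct}{c^2}\qquad\text{on }[-1,1]. \tag{2.2}$$
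For $c=0$ this means $u(t)=t-\rho t^2/2$. When $c=-\rho$, it is the *exponential* utility $(1-e^{-\rho t})/\rho$.

**Theorem 2.2.** *For decomposable allocations,*
$$\kappa(u,\mathcal F_b)=\begin{cases}K-1&\text{if $u$ is exponential,}\\ 2K-2&\text{if $u$ is linex and not exponential,}\\ 2K-1&\text{otherwise.}\end{cases}$$

The first case is that of constant absolute risk aversion $-u''/u'$. The first two cases together are those of constant absolute prudence $-u'''/u''$.

Define the *rank* $r(u)$ as the dimension, modulo constants, of the span of the functions $U_\eta|_{[0,1]}$, $\eta\in[0,1]$. By Lemma 3.4 below, it is finite exactly when $u$ is an exponential polynomial on $[-1,1]$, that is, a solution of a nontrivial homogeneous linear differential equation with constant coefficients.

**Theorem 2.3.** *If $\mathcal F$ is finite dimensional, then $\kappa(u,\mathcal F)\ge(K-1)\,r(u)$. Equality holds for $\mathcal F=\mathcal F_c$. If $u$ is an exponential polynomial on all of $\mathbb R$, then also $\kappa(u,\mathcal F)\le K\,r(u)$.*

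### 2.2. Construction of the surrogates

The first construction applies the perspective formulation of disjunctive convex programs [3] to the choice of treatment. In the next two proofs we fix $x$ and write $P_a=P_{x,a}$ and $o_a=\mathcal O_u(P_a)$. The *conditional risk* is $\sum_a\langle P_a,L_a\rangle$.

**Proposition 2.4.** *Let $\mathcal F=\mathcal F_b$. On the $(2K-1)$-dimensional set $C=\{(\tau,\theta):\sum_a\tau_a=1,\ 0\le\theta_a\le\tau_a\}$, put*
$$L_a(\tau,\theta;z)=-\tau_a\,U_{\theta_a/\tau_a}(z),$$
*with value $0$ if $\tau_a=0$. Link to a treatment with the largest $\tau_a(x)$. This surrogate is convex, $\mathcal R^*=-\max_d\mathcal O^d_{(u,\mathcal F_b)}$ is attained, and the regret is at most $K(\mathcal R-\mathcal R^*)$.*

*Proof.* The loss is the perspective of the convex function $\eta\mapsto-U_\eta(z)$, so it is convex. Let $o^*=\max_ao_a$. The conditional risk is at least $-\sum_a\tau_ao_a\ge-o^*$. It equals $-o^*$ when $\tau_a=1$ for a best treatment $a$ and $\theta_a$ is its optimal allocation. These choices can be made measurably in $x$. If $d$ is the linked treatment, then $\tau_d\ge1/K$, so the conditional excess risk is at least
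$$\sum_a\tau_a(o^*-o_a)\ge(o^*-o_d)/K.$$
Take expectations. □

**Proposition 2.5.** *Let $\mathcal F=\mathcal F_b$ and let $u$ be linex. There is a convex surrogate with $2K-2$ scores, or $K-1$ if $u$ is exponential, whose minimum is attained and whose regret is at most a constant times $(\mathcal R-\mathcal R^*)^{1/2}$.*

*Proof.* The scores are $(s_a,t_a)$ for $2\le a\le K$. Let $\bar z_a$ be the mean of $P_a$, and let $\delta_a=\bar z_a-\bar z_1$. The link selects a treatment with the largest index $D_a$, where $D_1=0$ and the other indices are given below.

*Case $c\ne0$.* With $y_a=\langle P_a,e^{cz}\rangle$, maximization over $\eta$ gives
$$o_a=(1+\rho/c)\,\bar z_a-(\rho/c^2)\log y_a .$$
On the set $|s_a|\le1$, $|\log t_a|\le|c|$, take
$$L_1=\sum_{a\ge2}\left(\tfrac12s_a^2+zs_a+\tfrac12e^{cz}t_a^2\right),\qquad L_a=-zs_a-e^{cz}t_a\quad(a\ge2).$$
The conditional excess risk is
$$\tfrac12\sum_{a\ge2}\left[(s_a-\delta_a)^2+y_1(t_a-y_a/y_1)^2\right].$$
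The index $D_a=(1+\rho/c)s_a-(\rho/c^2)\log t_a$ equals $o_a-o_1$ at the minimizer. If $c=-\rho$, the scores $s_a$ can be deleted.

*Case $c=0$.* Here $o_a=\bar z_a-\frac\rho2\operatorname{var}(P_a)$. Put
$$g(z)=z/\rho-z-z^2/2,\qquad b=1+\bar z_1,\qquad n_a=\langle P_a-P_1,g\rangle+\delta_a^2/2 .$$
Then $o_a-o_1=\rho(n_a+b\delta_a)$. Let $G=2+2\max_{[0,1]}|g|$. On the set $1\le t_a\le2G$, $|s_a|\le t_a$, take the convex losses
$$L_1=\sum_{a\ge2}\left(\frac{s_a^2}{2t_a}+zs_a+g(z)t_a+\frac{1+z}2(t_a-G)^2\right),\qquad L_a=-zs_a-g(z)t_a\quad(a\ge2).$$
Completing squares shows that the conditional excess risk is
$$\tfrac12\sum_{a\ge2}\left[t_a(s_a/t_a-\delta_a)^2+b\,(t_a-G-n_a/b)^2\right].$$
The index $D_a=t_a-G+s_a/t_a$ equals $(o_a-o_1)/(\rho b)$ at the minimizer, and $1\le b\le2$.

In both cases the minimizer is feasible. The error in each index is at most a constant times the square root of the conditional excess risk, and hence so is $\max_ao_a-o_d$. Apply Jensen's inequality. □

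**Proposition 2.6.** *The upper bounds in Theorem 2.3 hold.*

*Proof.* Assume $r=r(u)<\infty$. For $\eta\in[0,1]$, write $U_\eta=c_0(\eta)+c(\eta)^T\phi$ on $[0,1]$, where $\phi:[0,1]\to\mathbb R^r$, $c_0$ and $c$ are continuous. Put $M_a(x)=\langle P_{x,a},\phi\rangle$.

For $\mathcal F_c$, use scores $s_2,\dots,s_K$ and a parameter $\omega$, all in a large ball of $\mathbb R^r$, with
$$L_1=\tfrac12\|\omega\|^2-\omega^T\phi(z)+\sum_{a\ge2}\left(\tfrac12\|s_a\|^2+s_a^T\phi(z)\right),\qquad L_a=-s_a^T\phi(z)\quad(a\ge2).$$
The minimizer is $s_a=M_a-M_1$ almost surely and $\omega=\mathbb EM_1(X)$. At this minimizer, with $s_1=0$,
$$\mathcal O^d_{(u,\mathcal F_c)}=\max_{\eta\in[0,1]}\left\{c_0(\eta)+c(\eta)^T\big(\omega+\mathbb E\,s_{d(X)}(X)\big)\right\}.$$
The link maximizes the right side over $d$. It chooses $\eta$ to maximize $c_0(\eta)+c(\eta)^T\omega+\mathbb E\max_ac(\eta)^Ts_a(X)$, and then maximizes over $a$ pointwise.

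If $u$ is an exponential polynomial on $\mathbb R$, analyticity in $\eta$ puts every $U_\eta|_{[0,1]}$, $\eta\in\mathbb R$, in the span of $1$ and the components of $\phi$. Least squares with $Kr$ scores recovers $M_1,\dots,M_K$, and these determine every $\mathcal O^d_{(u,\mathcal F)}$. By (2.1), there are constants $c_1,c_2>0$ with
$$U_\eta(z)\le c_1-c_2|\eta|\qquad(z\in[0,1],\ \eta\in\mathbb R). \tag{2.3}$$
Hence $\alpha\mapsto\mathbb E\max_a\langle P_{X,a},U_{\alpha(X)}\rangle$ attains its maximum on the finite-dimensional space $\mathcal F$, taken modulo null functions. So an optimal IDR exists, and the link can return one. □

### 2.3. Illustrative examples

**Example 2.7 (Piecewise linear utility).** Let $u(t)=\xi_1\max(t,0)-\xi_2\max(-t,0)$ with $0\le\xi_1<1<\xi_2$. The case $\xi_1=0$ is the CVaR. The loss of Proposition 2.4 becomes $-\theta_a-u(\tau_az-\theta_a)$. With linearly parametrized scores constrained at the sample points, its empirical minimization is a linear program.

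For two treatments and decomposable allocations, three scores are necessary and sufficient. In particular, no convex loss in just a decision function and an allocation function is consistent. For constant allocations, or affine allocations on a bounded $\mathcal X$, we have $\kappa=\infty$. □

**Example 2.8 (Smooth utilities).** The truncated quadratic utility of [9] has rank two, and $\kappa=2K-2$ for both $\mathcal F_b$ and $\mathcal F_c$. The utility $\frac12(1-e^{-t})+\frac14(1-e^{-2t})$ also has rank two but is not linex. It needs $2K-1$ scores for $\mathcal F_b$ and only $2K-2$ for $\mathcal F_c$. So neither allocation space is always the easier one. □

## 3. Perturbations of a Model

The lower bounds use only models with finitely many covariate values and smooth outcome densities.

### 3.1. Subspaces on which a rule remains optimal

Fix a consistent surrogate and a law $\mathbb P_X$ with $N$ support points. Let the laws $P_{x,a}$ depend affinely on $w\in\Sigma$, where $\Sigma$ is a full-dimensional simplex in a Euclidean space and its interior $\Sigma^\circ$ contains $0$.

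Give $f$ a fixed value off the support. Then $(f,\omega)$ is a vector $v$ in a convex set $\mathcal C\subseteq\mathbb R^n$, where $n=kN+m$. The risk $R(v,w)$ is convex in $v$ and affine in $w$, and $H(w)\triangleq\inf_vR(v,w)$ is finite and concave. We identify rules that agree on the support, so there are finitely many. Their values are finite convex functions of $w$, hence continuous on $\Sigma^\circ$.

We repeatedly take limits of subspaces. If $\operatorname{codim}W_j\le n$ for all $j$, then along a subsequence the orthogonal projectors $\Pi_j$ onto $W_j$ converge to the projector onto a subspace $W$ with $\operatorname{codim}W\le n$. If also $w^j\to w\in\Sigma^\circ$, each point $w+e$ with $e\in W$ is the limit of $w^j+\Pi_je$. Thus, for continuous functions converging locally uniformly, affinity and weak inequalities on $(w^j+W_j)\cap\Sigma^\circ$ pass to the limit on $(w+W)\cap\Sigma^\circ$.

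The first lemma is a form of the subgradient argument in [12, 5].

**Lemma 3.1.** *For every $w\in\Sigma^\circ$, there is a subspace $W$ of codimension at most $n$ such that $H$ is affine on $(w+W)\cap\Sigma^\circ$.*

*Proof.* Work in the affine hull of $\mathcal C$. Choose nonempty compact convex sets $\mathcal C_j$ increasing to the interior of $\mathcal C$, and let $H_j(w')=\min_{\mathcal C_j}R(\cdot,w')$. A convex function has the same infimum on $\mathcal C$ as on its interior. Hence $H_j\to H$ pointwise, and by concavity locally uniformly on $\Sigma^\circ$ [13, Theorem 10.8].

Let $e_i$ be the vertices of $\Sigma$, and let $p_i(w')$ be the barycentric coordinates of $w'$. Let $v_j$ minimize $R(\cdot,w)=\sum_ip_i(w)R(\cdot,e_i)$ on $\mathcal C_j$. By the subdifferential sum rule, there are subgradients $g_i$ of $R(\cdot,e_i)$ at $v_j$ such that the affine map $G_j(w')=\sum_ip_i(w')g_i$ satisfies
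$$G_j(w)^T(v-v_j)\ge0\qquad\text{for all }v\in\mathcal C_j .$$
For each $w'\in\Sigma$, the vector $G_j(w')$ is a subgradient of $R(\cdot,w')$ at $v_j$.

Let $W_j$ be the kernel of the linear part of $G_j$, so that $\operatorname{codim}W_j\le n$. For $w'\in(w+W_j)\cap\Sigma$ we have $G_j(w')=G_j(w)$, so $v_j$ minimizes $R(\cdot,w')$ on $\mathcal C_j$. Thus $H_j=R(v_j,\cdot)$ is affine on that set. Pass to the limit. □

**Lemma 3.2.** *The following two statements hold.*

*(a) If $H$ is affine on a relatively open convex set $S\subseteq\Sigma^\circ$, then a single rule is optimal throughout $S$.*

*(b) There are a subspace $W$ of codimension at most $n$ and a rule $d$ such that, on $W\cap\Sigma^\circ$, $H$ is affine and $d$ is optimal. If some rule is the only optimal rule at points $w^j\to0$, then $d$ can be taken to be that rule.*

*Proof.* (a) The excess $\mathcal E(v,w)=R(v,w)-H(w)$ is nonnegative, and it is affine in $w\in S$. Given $w,w'\in S$, write $w=tw'+(1-t)w''$ with $w''\in S$ and $0<t<1$. Then $\mathcal E(\cdot,w')\le\mathcal E(\cdot,w)/t$. So all points of $S$ have the same minimizers and the same minimizing sequences. If a minimizer exists, use its linked rule. Otherwise take a minimizing sequence whose linked rule is constant, and apply Definition 2.1(ii).

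(b) The first assertion follows from Lemma 3.1 at $0$ and part (a). For the second, apply these two results at each $w^j$. The rule obtained there must be the given one. Pass to the limit. □

### 3.2. Smooth outcome densities

Let $\mathcal Q$ be the set of probability densities in $C^\infty(\mathbb R)$ that are positive on $(0,1)$ and zero elsewhere. Put
$$\mathcal T=\Big\{w\in C_c^\infty(0,1):\int w=0\Big\},\qquad J=(-t_0,1-t_1),\qquad I_\eta=(-\eta,1-\eta).$$
By (2.1), $J$ is a nonempty subinterval of $(0,1)$, and $[t_0,t_1]\subset I_\eta$ for $\eta\in J$. For $g\in\mathcal Q\cup\mathcal T$, the function
$$\langle g,U_\eta\rangle=\eta\int g+\int g(t+\eta)u(t)\,dt$$
is smooth in $\eta$, even if $u$ is not smooth. We denote its derivatives by $\langle g,U_\eta^{(i)}\rangle$ and regard $U^{(i)}_\eta$ as a linear functional on $\mathcal T$.

**Lemma 3.3.** *Every $\eta_0\in J$ maximizes $\langle P,U_\eta\rangle$ for some $P\in\mathcal Q$. For any such $P$ and any finite-dimensional subspace $T\subset\mathcal T$, the following hold.*

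*(a) We have $\nu\triangleq-\langle P,U''_{\eta_0}\rangle>0$. For small $w\in T$, the density $P+w$ lies in $\mathcal Q$ and has a unique maximizer $\eta(w)$. This maximizer is smooth in $w$, with derivative $U'_{\eta_0}/\nu$ at $0$. The function $\mathcal O_u(P+w)$ is smooth with derivative $U_{\eta(w)}$, and*
$$\mathcal O_u(P+w)=\mathcal O_u(P)+\langle w,U_{\eta_0}\rangle+\frac{\langle w,U'_{\eta_0}\rangle^2}{2\nu}+O(\|w\|^3). \tag{3.1}$$

*(b) If $U_{\eta_0},U'_{\eta_0}$ are linearly independent on $T$, there is a smooth curve $Q_s\in(P+T)\cap\mathcal Q$, defined for $s$ near $\eta_0$, such that $Q_{\eta_0}=P$, $\mathcal O_u(Q_s)=\mathcal O_u(P)$, and $Q_s$ has maximizer $s$.*

*Proof.* We have $\langle P,U'_{\eta_0}\rangle=\int\ell'(z-\eta_0)P(z)\,dz$. The bounded function $\ell'(z-\eta_0)$ is negative near $z=0$ and positive near $z=1$. The integral therefore takes both signs on the convex set $\mathcal Q$, and so it vanishes for some $P$. By concavity, $\eta_0$ is then a maximizer.

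Next, $\nu=\int P(t+\eta_0)\,\ell''(dt)>0$, because the nonnegative measure $\ell''$ gives positive mass to $I_{\eta_0}$. The elements of $T$ are supported in a common compact subset of $(0,1)$, so $P+w\in\mathcal Q$ for small $w$. The rest of (a) follows from the implicit function theorem applied to $\langle P+w,U'_\eta\rangle=0$.

Under the hypothesis of (b), the map $w\mapsto(\mathcal O_u(P+w),\eta(w))$ is a submersion at $0$. A local right inverse gives the curve. □

**Lemma 3.4.** *The following statements hold.*

*(a) A nontrivial relation $\sum_ic_iU^{(i)}_\eta=0$ on $\mathcal T$ implies that $\sum_i(-1)^ic_iu^{(i)}$ is constant on $I_\eta$. If some such relation holds at every $\eta\in J$, then $u$ is analytic on $(-1,1)$, and each of these differential equations holds throughout $(-1,1)$.*

*(b) For every integer $M$ with $1\le M\le r(u)$, there is $\eta\in J$ at which $U_\eta,\dots,U_\eta^{(M-1)}$ are linearly independent on $\mathcal T$.*

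*(c) We have $r(u)\ge1$, with equality only if $u$ is exponential. The rank is finite if and only if $u$ is an exponential polynomial on $[-1,1]$.*

*Proof.* (a) The distribution $\sum_i(-1)^ic_iu^{(i)}$ annihilates all test functions on $I_\eta$ with integral zero, so it is constant. Hence $u$ is an exponential polynomial on $I_\eta$. For $\eta\in J$, the analytic function $\ell|_{I_\eta}$ is not identically zero and vanishes on $[t_0,t_1]$. Therefore $t_0=t_1=0$ and $J=(0,1)$. The intervals $I_\eta$ then cover $(-1,1)$, and analytic continuation applies.

(b) Suppose not. By (a), some nontrivial equation $\sum_{i<M}(-1)^ic_iy^{(i+1)}=0$ is satisfied by $u$ on $(-1,1)$. Its solution space on $(0,1)$ has dimension at most $M$. That space contains the constants and every $U_\eta$ with $\eta\in[0,1]$. Hence $r(u)<M$, a contradiction.

(c) Since $U_1(0)\le0<1=U_1(1)$, the rank is positive. If $r=r(u)$ is finite and $\eta\in J$, then $U_\eta,\dots,U_\eta^{(r)}$ lie in an $r$-dimensional space of functionals. So (a) applies, and $u$ is an exponential polynomial. Conversely, the translates of an exponential polynomial span a finite-dimensional space.

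If $r=1$, then $c_0u-c_1u'$ is constant on $(-1,1)$ for some $(c_0,c_1)\ne0$. Both coefficients are nonzero, because $u$ is not affine there. Concavity, $u(0)=0$ and $u'(0)=1$ now give $u(t)=(1-e^{-\rho t})/\rho$ with $\rho>0$. □

## 4. The Decomposable Case

We first consider a single covariate value at which all treatments are tied but their optimal allocations are not all equal.

Let $\eta_1\in J$ be such that $U_{\eta_1},U'_{\eta_1}$ are independent on $\mathcal T$. Choose a finite-dimensional $T\subset\mathcal T$ such that any linear relation among $U_{\eta_1},U'_{\eta_1},U''_{\eta_1}$ that holds on $T$ also holds on $\mathcal T$. By Lemma 3.3, there are densities $P_1$ and $P_2=\dots=P_K$ in $\mathcal Q$ with the same OCE and with maximizers
$$\eta_1\ne\eta_2=\dots=\eta_K .$$
We take $\eta_2\in J$ close enough to $\eta_1$ that $U_{\eta_2},U'_{\eta_2}$ are independent on $T$. For small $w\in T^K$, call treatment $b$ *best at $w$* if it maximizes $\mathcal O_u(P_a+w_a)$ over $a$.

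**Lemma 4.1.** *Let $W$ be a subspace of $T^K$.*

*(a) If one treatment is best at all small $w\in W$, then $\operatorname{codim}W\ge2K-2$.*

*(b) If every treatment is best at all small $w\in W$ and $\operatorname{codim}W\le2K-2$, then there are constants $\beta,\gamma,\delta$ with*
$$u''+\beta u'+\gamma u=\delta\qquad\text{on }I_{\eta_1}. \tag{4.1}$$
*If, in addition, this equation holds throughout $(-1,1)$, then $\gamma=0$.*

*Proof.* The $2K$ functionals
$$\lambda_a(w)=\langle w_a,U_{\eta_a}\rangle,\qquad\mu_a(w)=\langle w_a,U'_{\eta_a}\rangle$$
are independent on $T^K$. Let $W_0$ be their common kernel.

(a) Suppose that $b$ is best. Apply (3.1) along both directions of each line in $W$, with $\nu_a$ denoting the constant for $P_a$. This gives, on $W$ and for all $a$,
$$\lambda_a=\lambda_b,\qquad\mu_a^2/\nu_a\le\mu_b^2/\nu_b .$$
Hence
$$W\cap\ker\lambda_b\cap\ker\mu_b\subseteq W_0, \tag{4.2}$$
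so $\operatorname{codim}W+2\ge2K$.

(b) Now (4.2) holds for every $b$, and a dimension count makes it an equality. Therefore $W_0\subseteq W$, and $\lambda_b,\mu_b$ are independent on $W$ for every $b$.

Choose $e\in W$ with $\mu_1(e)\neq0$. By Lemma 3.3(a), the maximizer $\eta$ for $P_1+se_1$ is a local coordinate for $s$ near $0$. Write the maximizer for $P_2+se_2$ as $h(\eta)$. Then $h$ is smooth and $h(\eta_1)=\eta_2$.

The functions $\mathcal O_u(P_1+w_1)$ and $\mathcal O_u(P_2+w_2)$ agree near $0$ in $W$. So their tangent affine functions at $se$ agree on all of $W$:
$$\langle P_1+w_1,U_\eta\rangle=\langle P_2+w_2,U_{h(\eta)}\rangle\qquad\text{for all $w\in W$ and $\eta$ near $\eta_1$.} \tag{4.3}$$

Suppose $w_1\in T$ is annihilated by $U_{\eta_1}$ and $U'_{\eta_1}$. Then $(w_1,0,\dots,0)\in W_0\subseteq W$. Comparing (4.3) at this vector and at $0$ gives $\langle w_1,U_\eta\rangle=0$ for all $\eta$ near $\eta_1$. In particular, $\langle w_1,U''_{\eta_1}\rangle=0$. Thus $U''_{\eta_1}$ is a linear combination of $U_{\eta_1}$ and $U'_{\eta_1}$ on $T$, hence on $\mathcal T$. Lemma 3.4(a) gives (4.1).

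Now suppose that (4.1) holds on $(-1,1)$. For $w\in W$, put $y_a(\eta)=\langle P_a+w_a,U_\eta\rangle$. Since $P_a+w_a$ has integral one, differentiating under the integral gives
$$y_a''=\beta y_a'+\gamma(\eta-y_a)+\delta-\beta\qquad\text{on }(0,1).$$
Restrict to $w\in W$ with $\mu_2(w)=0$, so that $y_2'(\eta_2)=0$. By (4.3), $y_1=y_2\circ h$ near $\eta_1$. Hence $y_1'(\eta_1)=0$ and $y_1''(\eta_1)=h'(\eta_1)^2y_2''(\eta_2)$. With $Y=y_1(\eta_1)=y_2(\eta_2)$, this reads
$$\gamma(\eta_1-Y)+\delta-\beta=h'(\eta_1)^2\,\big[\gamma(\eta_2-Y)+\delta-\beta\big].$$
Here $Y$ takes every real value, because $\lambda_2,\mu_2$ are independent on $W$. If $\gamma\ne0$, the coefficients of $Y$ give $h'(\eta_1)^2=1$. The remaining terms then give $\eta_1=\eta_2$, a contradiction. □

*Proof of Theorem 2.2.* The upper bounds are Propositions 2.4 and 2.5.

For the lower bounds, take a consistent surrogate with $k$ scores and $m$ parameters. Let $X$ be uniform on $N$ points, and put $P_{x,a}=P_a+w_{x,a}$, with $w$ in a small simplex about $0$ in $(T^K)^N$. A rule is optimal exactly when it chooses a best treatment at every support point.

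For a subspace $W$ of $(T^K)^N$, let $W_x$ be its projection to the factor indexed by $x$. Small elements of $W_x$ are projections of small elements of $W$. Since $W\subseteq\prod_xW_x$,
$$\operatorname{codim}W\ge\sum_x\operatorname{codim}W_x . \tag{4.4}$$

*Step 1: $k\ge K-1$.* For this step only, use Lemmas 3.4 and 3.3 to choose $\eta\in J$, a space $T$ on which $U_\eta\neq0$, and equal densities $P_a$ with maximizer $\eta$. Take $W$ and $d$ from Lemma 3.2(b). By (3.1), $\langle w_{x,a}-w_{x,d(x)},U_\eta\rangle=0$ on $W$ for all $x$ and $a$. Therefore $(K-1)N\le kN+m$. Let $N\to\infty$.

*Step 2: if $u$ is not exponential, then $k\ge2K-2$.* By Lemma 3.4(b) and (c), a point $\eta_1$ as above exists. Lemma 3.2(b), Lemma 4.1(a) and (4.4) give $(2K-2)N\le kN+m$. Let $N\to\infty$.

*Step 3: if $u$ is not exponential and $k=2K-2$, then $u$ is linex.* Take any $\eta_1\in J$ at which $U_{\eta_1},U'_{\eta_1}$ are independent, and take $N>Km$.

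For each $b\in\mathcal A$, an arbitrarily small perturbation raises the OCE of treatment $b$ at every support point. The constant rule $b$ is then the only optimal rule. Lemma 3.2(b) gives a subspace $W^b$ of codimension at most $kN+m$ such that, on $W^b\cap\Sigma^\circ$, this rule is optimal and $H$ is affine.

Let $g$ be a supergradient of $H$ at $0$. The convex function $H(0)+g^Tw-H(w)$ is nonnegative. On each $W^b\cap\Sigma^\circ$ it is affine and vanishes at $0$, so it vanishes identically there. It therefore vanishes on the convex hull of these sets. Consequently $H$ is affine near $0$ in $\overline W=\sum_bW^b$.

By Lemma 3.2(a), one rule is optimal near $0$ in $\overline W$. Lemma 4.1(a) and (4.4) give $\operatorname{codim}\overline W\ge kN$. Each $W^b$ thus has codimension at most $m$ within $\overline W$. So $W=\bigcap_bW^b$ satisfies
$$\operatorname{codim}W\le\operatorname{codim}W^1+(K-1)m\le kN+Km<(k+1)N .$$
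By (4.4), some $W_x$ has codimension at most $k=2K-2$. Every treatment is best at all small points of $W_x$. Lemma 4.1(b) now gives (4.1).

We have shown that $U_\eta,U_\eta',U_\eta''$ are dependent on $\mathcal T$ whenever the first two are independent. So they are dependent at every $\eta\in J$. By Lemma 3.4(a), equation (4.1) holds throughout $(-1,1)$, and Lemma 4.1(b) gives $\gamma=0$. Hence $u''(t)=-\rho e^{-\beta t}$, where $\rho>0$ by concavity and (2.1). Since $u(0)=0$ and $u'(0)=1$, this is (2.2) with $c=-\beta$. □

**Remark 4.2.** The method of [12, 5] bounds the codimension of a subspace on which one decision stays optimal. On the families above it cannot give more than $2K-2$, because treatment $b$ stays best on $\{w:\lambda_a=\lambda_b,\ \mu_a=0\text{ for }a\ne b\}$. Step 3 goes further by preserving all ties at once. The solutions of (4.1) include Bell's one-switch utilities [1], and the condition $\gamma=0$ selects the linex ones among them. □

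## 5. The Finite-Dimensional Case

When patients share the allocation parameters, several allocations can be globally optimal at once. A convex surrogate must then compare each patient's treatments under all of them. We first construct such a population for $\mathcal F_c$.

Fix an integer $M$ with $1\le M\le r(u)$. By Lemma 3.4(b), choose $\eta_0\in J$ and a finite-dimensional $T\subset\mathcal T$ on which $U_{\eta_0},\dots,U_{\eta_0}^{(M-1)}$ are independent. Take $P$ from Lemma 3.3 and, if $M\ge2$, the curve $Q_s$.

**Lemma 5.1.** *There are densities $P^1,\dots,P^M\in P+T$, arbitrarily close to $P$, with maximizers $\eta_1<\dots<\eta_M$, such that:*

*(a) $U_{\eta_1},\dots,U_{\eta_M}$ are linearly independent on $T$;*

*(b) for every $S\subseteq\{1,\dots,M-1\}$, the density $P^S\triangleq P^1+\sum_{i\in S}(P^{i+1}-P^i)$ satisfies $\mathcal O_u(P^S)\le\mathcal O_u(P)$, with equality when $S=\{1,\dots,j-1\}$, $1\le j\le M$.*

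*Proof.* For $M=1$, take $P^1=P$. Otherwise put $\Phi(s,\eta)=\langle Q_s,U_\eta\rangle$. Differentiating $\Phi_\eta(s,s)=0$ gives $\Phi_{s\eta}(\eta_0,\eta_0)=\nu>0$. So $\Phi_{s\eta}>0$ on $J_0\times J_0$ for some open interval $J_0$ containing $\eta_0$.

Take $\eta_1<\dots<\eta_M$ in $J_0$ and set $P^j=Q_{\eta_j}$. Choose these points close enough to $\eta_0$ that every $P^S$ lies in $\mathcal Q$ and has its maximizer in $J_0$. As the points tend to $\eta_0$, the divided differences of $\eta\mapsto U_\eta|_T$ tend to $U_{\eta_0}^{(i)}/i!$. This proves (a) for points sufficiently close to $\eta_0$.

The function $g_i(\eta)=\langle P^{i+1}-P^i,U_\eta\rangle$ is strictly increasing on $J_0$. All $P^j$ have the same OCE, so
$$g_i(\eta_i)\le0\le g_i(\eta_{i+1}).$$
If $\eta\in J_0$ and $g_{i+1}(\eta)>0$, then $\eta>\eta_{i+1}$, and hence $g_i(\eta)>0$. Therefore $\{i:g_i(\eta)>0\}=\{1,\dots,j-1\}$ for some $j$. Taking $\eta$ to be the maximizer for $P^S$, we obtain
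$$\mathcal O_u(P^S)=\langle P^1,U_\eta\rangle+\sum_{i\in S}g_i(\eta)\le\langle P^j,U_\eta\rangle\le\mathcal O_u(P).$$
Finally, $P^{\{1,\dots,j-1\}}=P^j$, which gives the equality cases. □

Consider a population with two kinds of covariate values:

- *Switch points* $i=1,\dots,M-1$, each of mass $1/M$. At point $i$, treatment 2 has density $P^1+M(P^{i+1}-P^i)$, and the other treatments have density $P^1$.
- $N$ *free points*, each of mass $1/(MN)$. At a free point $x$, treatment $a$ has density $P^1+w_{x,a}$.

Take the $P^j$ close enough to $P$, and $w$ in a small enough simplex $\Sigma$ about $0$ in $T^{KN}$, that these densities lie in $\mathcal Q$ and Lemma 3.3(a) applies to their mixtures. Let $S(d)$ be the set of switch points at which $d$ selects treatment 2. Under $\mathcal F_c$, the value of $d$ is the smooth function
$$V_d(w)=\mathcal O_u\Big(P^{S(d)}+\frac1{MN}\sum_{x\text{ free}}w_{x,d(x)}\Big).$$

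**Lemma 5.2.** *If a rule $d_0$ maximizes $V_d(w)$ for all small $w$ in a subspace $W$, then $\operatorname{codim}W\ge(K-1)MN$.*

*Proof.* By Lemma 5.1(b), every $d$ with $S(d)=\{1,\dots,j-1\}$ is optimal at $0$. So $V_{d_0}-V_d$ vanishes at $0$ and is nonnegative near $0$ in $W$. Its derivative at $0$ therefore vanishes on $W$. Compare two such rules that differ at one free point. This gives
$$\langle w_{x,a}-w_{x,1},U_{\eta_j}\rangle=0\qquad(w\in W,\ \ x\text{ free},\ \ 2\le a\le K,\ \ 1\le j\le M).$$
These equations are independent by Lemma 5.1(a). □

*Proof of Theorem 2.3.* The upper bounds are Proposition 2.6. For the lower bound, we place the population above where the functions in $\mathcal F$ are nearly constant.

Let $q=\dim\mathcal F$. The functions in $\mathcal F$ are bounded and $\mathcal X$ is infinite. So there are distinct points $x_1,x_2,\dots$ for which $\Lambda(\alpha)=\lim_i\alpha(x_i)$ exists for all $\alpha\in\mathcal F$. We have $\Lambda(1)=1$, and point evaluations span the dual of $\mathcal F$. Hence there are points $y_1,\dots,y_{q-1}$ such that
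$$\zeta=(\zeta_0,\dots,\zeta_{q-1})=(\Lambda(\alpha),\alpha(y_1),\dots,\alpha(y_{q-1}))$$
is a coordinate system on $\mathcal F$. In these coordinates, $\alpha(x_i)=\zeta_0+\varepsilon_i^T\zeta$ with $\varepsilon_i\to0$.

For large $j$, place the switch and free points at $x_{j+1},\dots,x_{j+N+M-1}$ and divide their masses by $q$. Give each $y_i$ mass $1/q$ and density $P$ under every treatment. Let $V_d^j(w)$ be the IDR-CDE in this model, where $d$ is an assignment of treatments to the labelled points.

The objective defining $V_d^j(w)$ is nonnegative at $\zeta=0$. By (2.3), it is at most $c_1-c_3\|\zeta\|$ for some $c_3>0$, uniformly over $w\in\Sigma$ and large $j$. Its maximizers thus lie in a fixed ball. On that ball the objective converges uniformly to the one obtained by setting every $\varepsilon_i=0$, in which the coordinates of $\zeta$ separate. Consequently,
$$V_d^j(w)\longrightarrow\frac{V_d(w)+(q-1)\,\mathcal O_u(P)}q\qquad\text{uniformly on }\Sigma .$$

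Take a consistent surrogate with $k$ scores and $m$ parameters. For each large $j$, Lemma 3.2(b) gives a subspace $W_j$ of codimension at most $k(N+M+q-2)+m$ and a rule that is optimal on $W_j\cap\Sigma^\circ$. Pass to a subsequence along which the rule is fixed and the subspaces converge to a subspace $W$. That rule maximizes $V_d(w)$ throughout $W\cap\Sigma^\circ$. By Lemma 5.2,
$$(K-1)MN\le k(N+M+q-2)+m .$$
Letting $N\to\infty$ gives $k\ge(K-1)M$. This holds for every positive integer $M\le r(u)$, which proves the bound, including the case $r(u)=\infty$. □

**Remark 5.3.** The link may depend on $\mathbb P_X$ and may itself solve a nonconvex problem, as it does in Proposition 2.6. The value $\kappa=\infty$ for the CVaR therefore does not rest on any computational assumption. The upper bounds concern minimization over all measurable scores, and make no claim about finding the best rule in a restricted class such as the linear rules. When $r(u)$ is finite and $\mathcal F\ne\mathcal F_c$ is finite dimensional, Theorem 2.3 gives only bounds, and we leave the exact value open. □
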